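# Optimal communication rates for the multiple-sets split equality problem under Hölder regularity in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiple-sets split equality problem (MSSEP) in $\mathbb R^d$ when each of its $t\ge2$ pairs of convex sets is known to a different agent and the agents write bits on a shared board. Suppose that the normalized problem satisfies a Hölder error bound with known constant $\kappa\ge250$ and exponent $1/\theta$. Let $\varepsilon\le10^{-4}$ and $T=\kappa^\theta\varepsilon^{1-\theta}$. For all sufficiently large $d$, the number of bits needed to come within $\varepsilon$ of the solution set has order $dT\min\{T,\sqrt t\}$ if $\theta>1$, and order $d\kappa\min\{\kappa,\sqrt t\}\ln(1/\varepsilon)$ if $\theta=1$. The constants depend only on $\theta$. The lower bound covers all randomized interactive protocols, with arbitrary messages and unlimited local computation. The upper bound uses a projection algorithm in which each agent adapts its own transmission frequency. We also show that, for large $d$, locating within $\varepsilon$ the minimizer of a sum of $t$ strongly convex quadratics with condition number $\chi\ge9t$ requires $\Omega(d\sqrt{t\chi}\ln(1/\varepsilon))$ bits.

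**Keywords:** Convergence rate; Bounded Hölder regularity; Multiple-sets split equality problem; Communication complexity

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Given nonempty closed convex sets $C_i\subseteq H_1$ and $Q_i\subseteq H_2$, the multiple-sets split equality problem (MSSEP) consists of

$$\text{finding } x\in\bigcap_{i=1}^tC_i\ \text{ and }\ y\in\bigcap_{i=1}^tQ_i\quad\text{such that } Ax=By. \tag{1.1}$$

The case $t=1$ is due to Moudafi [1]. With $S_i=C_i\times Q_i$, $S=\bigcap_iS_i$ and $G=[A,-B]$, the solution set is $\Gamma=S\cap\ker G$.

Tian et al. [2] proposed a self-adaptive algorithm for (1.1). In product form it reads

$$w_{k+1}=w_k+\beta_k\sum_{i=1}^t\alpha_i(P_{S_i}w_k-w_k)-\gamma_kG^*Gw_k, \tag{1.2}$$

where $\beta_k$ and $\gamma_k$ are computed from the current residuals. Building on Borwein et al. [3], Sun, Feng and Shi [4] analysed (1.2) under two Hölder error bounds. One has exponent $p$ and concerns the intersection $S$. The other has exponent $q$ and concerns the equality. They obtained the rate $O(k^{-1/(2(\theta-1))})$ for $\theta=1/(pq)>1$, and a linear rate for $\theta=1$.

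Here we ask for the best rate that Hölder regularity allows for any method that treats the sets separately, and for its dependence on the number of sets. We give each $S_i$ to a different agent, permit arbitrary local computation, and count the bits exchanged.

Sharp lower bounds for related problems are known when access to the data is restricted. Woodworth and Srebro [5] treated finite sums with gradient and proximal oracles. Carmon et al. [6] gave upper and lower oracle bounds for a maximum of convex functions. Linear systems accessed through matrix–vector products were treated in [7, 8]. For distributed optimization, Arjevani and Shamir [9] and He et al. [10] proved lower bounds under span assumptions on the algorithm. Removing such assumptions for protocols with many rounds is an open question in [9].

For unrestricted messages, Tsitsiklis and Luo [11] and Alistarh and Korhonen [12] proved bounds that amount to one accurate vector per agent. The dependence on the condition number is left open in [12]. Further bounds, for exact linear systems and relative-error regression, appear in [13, 14] in terms of the dimension and the bit length of the data.

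We determine the order of the communication needed for (1.1) in sufficiently large dimension. For $\theta>1$, a fixed regularity constant $\kappa\ge250$ and large $k$, the best accuracy obtainable with $kd$ bits has order

$$k^{-\frac1{2(\theta-1)}}\quad\text{if } k\le t,\qquad\qquad (k/\sqrt t)^{-\frac1{\theta-1}}\quad\text{if } k\ge t. \tag{1.3}$$

Thus the exponent in [4], with $k$ now counting transmitted vectors, is optimal until about one vector per set has been sent. After that it doubles.

The factor $\sqrt t$ cannot be obtained by grouping the agents into two teams, because our upper bound solves the two-team problem without it. We work with all the agents at once. On random subspaces, every short transcript determines in the limit a quasinilpotent operator. The agents contribute mutually orthogonal parts of this operator, and this makes its Hilbert–Schmidt norm small.

Section 2 defines the model, proves three lemmas and presents the algorithm. Section 3 proves the matching bounds. Section 4 applies the lower bound to finite sums.

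## 2 Preliminaries

We write $P_S$ and $d_S$ for the projection onto and the distance from a closed convex set $S$. Matrices and tensors carry the entrywise inner product and the corresponding Hilbert–Schmidt norm $\|\cdot\|_2$. Put

$$\operatorname{res}(w)=\max\{d_{S_1}(w),\dots,d_{S_t}(w),\|Gw\|\}.$$

**Definition 2.1** For $\kappa,\theta\ge1$, the class $\mathcal M(t,d,\kappa,\theta)$ consists of the problems (1.1) with $H_1=H_2=H_3=\mathbb R^d$, $\|A\|,\|B\|\le1$, $d_\Gamma(0)\le1$ and

$$d_\Gamma(w)\le\kappa\operatorname{res}(w)^{1/\theta}\quad\text{whenever }\|w\|\le8. \tag{2.1}$$

Composing the two error bounds of [4] gives (2.1) with $\theta=1/(pq)$ and some $\kappa$.

**Definition 2.2** Agent $0$ knows $A$ and $B$, and agent $i$ knows $S_i$ for $1\le i\le t$. All of them know $t,d,\kappa,\theta,\varepsilon$. In a *protocol* they write bits on a shared board. The board determines who writes next. Each bit is a measurable function of the writer's data, the board, and public and private random bits. The output $\hat w$ depends on the board and the public random bits.

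We denote by $\operatorname{CC}(t,d,\kappa,\theta,\varepsilon)$ the least worst-case length of a protocol for which $d_\Gamma(\hat w)\le\varepsilon$ holds with probability at least $1/2$ on every problem in $\mathcal M(t,d,\kappa,\theta)$.

A *rectangle* is a product of measurable sets of inputs, one for each agent. A deterministic protocol of length $c$ partitions the inputs into at most $2^c$ rectangles, and its output is constant on each [15].

We use the following known facts.

**Lemma 2.3**

(i) ([16, Chap. 5]) *Let $\Pi$ be a uniformly distributed orthogonal projection of given rank in $\mathbb R^d$, $d\ge3$. If $f$ is $1$-Lipschitz for $\|\cdot\|_2$, then*
$$\mathbb P(|f(\Pi)-\mathbb Ef(\Pi)|>u)\le2e^{-c_0du^2},$$
*where $c_0>0$ is an absolute constant.*

(ii) ([17, Theorem II.13]) *With probability at least $1-2e^{-u^2/2}$, the singular values of an $m\times d$ standard Gaussian matrix, $m\le d$, are within $\sqrt m+u$ of $\sqrt d$.*

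(iii) ([18, Sect. XI.6]) *If $K$ is a Hilbert–Schmidt operator with nonzero eigenvalues $\lambda_j$, counted with multiplicity, then $\operatorname{tr}K^l=\sum_j\lambda_j^l$ for $l\ge2$. If $K$ has no nonzero eigenvalue, then Carleman's inequality holds:*
$$\|(I-zK)^{-1}\|\le\exp\bigl(\tfrac12+\tfrac12|z|^2\|K\|_2^2\bigr),\qquad z\in\mathbb C.$$

The lower bound uses the following random data. Fix $n\ge2$. Let $\Pi_1,\dots,\Pi_n$ be independent uniformly distributed orthogonal projections of rank $s$ in $\mathbb R^d$. We assume that $\alpha=s/d\le1/n$ and that $\alpha$ tends to a limit of at least $3/(4n)$. All asymptotic notation for these data refers to $d\to\infty$ with the other parameters fixed.

Put $X_i=\Pi_i-\alpha I$, and let $b$ be the first coordinate vector. Then $\mathbb EX_i=0$, $\operatorname{tr}X_i=0$ and

$$X_i^2=(1-2\alpha)X_i+\alpha(1-\alpha)I. \tag{2.2}$$

A word $\mathbf i=(i_1,\dots,i_l)$, $l\ge1$, is *reduced* if consecutive letters differ. It is *cyclically reduced* if also $i_l\ne i_1$. We write $X_{\mathbf i}=X_{i_1}\cdots X_{i_l}$, and likewise for other families of operators. Sums over $|\mathbf i|=l$ run over the reduced words of length $l$.

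For a rectangle $\mathcal R=\prod_i\mathcal R_i$ of positive probability, put

$$\Delta_i=\mathbb E[X_i\mid\mathcal R],\qquad V_i=\max_{\|Y\|_2=1}\operatorname{Var}(\langle Y,X_i\rangle\mid\mathcal R).$$

The $X_i$ remain independent given $\mathcal R$. Also $\operatorname{tr}\Delta_i=0$ and $-\alpha I\preceq\Delta_i\preceq(1-\alpha)I$. Define

$$\mathcal E(\Delta)=\operatorname{tr}\bigl[\Delta^2(\Delta+2\alpha I)^{-1}\bigr].$$

**Lemma 2.4** *Every rectangle of positive probability satisfies*
$$\frac12\sum_i\|\Delta_i\|_2^2\le\sum_i\mathcal E(\Delta_i)\le\frac8d\ln\frac1{\mathbb P(\mathcal R)}.$$

*Proof* The first inequality follows from $\Delta_i+2\alpha I\preceq2I$.

Realize $\Pi_i$ as the projection onto the row space of an $s\times d$ standard Gaussian matrix $Z_i$. Rotation invariance gives $\mathbb E[Z_i^*Z_i\mid\Pi_i]=d\,\Pi_i$. For symmetric $Y$ with $\|Y\|\le1/4$, Jensen's inequality yields

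$$\mathbb Ee^{d\langle Y,X_i\rangle}\le e^{-s\operatorname{tr}Y}\det(I-2Y)^{-s/2}\le e^{2s\|Y\|_2^2}.$$

Restricting to $\mathcal R_i$ and using Jensen's inequality again, we get

$$\langle Y,\Delta_i\rangle\le2\alpha\|Y\|_2^2+\frac1d\ln\frac1{\mathbb P(\mathcal R_i)}.$$

Take $Y=\frac14\Delta_i(\Delta_i+2\alpha I)^{-1}$. Since $\Delta_i\succeq-\alpha I$, we have $\|Y\|\le1/4$ and $2\alpha\|Y\|_2^2\le\mathcal E(\Delta_i)/8$. The left side equals $\mathcal E(\Delta_i)/4$. Summing over $i$ proves the claim. □

**Lemma 2.5** *Fix $M>0$. The following statements hold uniformly over vectors $a$ with $\|a\|\le1$ and rectangles with $\mathbb P(\mathcal R)\ge e^{-Md}$ and $\max_iV_i\le d^{-1/4}$.*

(i) *For each reduced word $\mathbf i$,*
$$\mathbb E\bigl[(\langle a,X_{\mathbf i}b\rangle-\langle a,\Delta_{\mathbf i}b\rangle)^2\mid\mathcal R\bigr]\to0.$$

(ii) *For each cyclically reduced word $\mathbf i$, the variable $f=\operatorname{tr}X_{\mathbf i}$ has bounded variance, and*
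$$\mathbb E[(f-\mathbb Ef)^2\mid\mathcal R]=\operatorname{Var}f+(\operatorname{tr}\Delta_{\mathbf i})^2+o(1).$$

*Proof* Let $N_i=X_i-\Delta_i$ under the conditional law, and let $X^0$ have the unconditional law of $X_i$. Lemma 2.4 gives $\|\Delta_i\|_2=O(1)$.

*Step 1: moments.* We claim that, for every fixed $r$,

$$\|\mathbb E(X^0)^{\otimes r}\|_2=O(1),\qquad\|\mathbb EN_i^{\otimes r}-\mathbb E(X^0)^{\otimes r}\|_2\to0. \tag{2.3}$$

By Lemma 2.3(i), a $1$-Lipschitz function $\phi$ on matrices satisfies

$$\mathbb P(|\phi(X_i)-\mathbb E\phi(X^0)|>u\mid\mathcal R)\le2e^{Md-c_0du^2}.$$

Since $\|\Delta_i\|_2=O(1)$, it follows that, for each $r$ and all Lipschitz $\phi$,

$$\|\phi(N_i)-\mathbb E\phi(X^0)\|_{L^r}=O(\operatorname{Lip}\phi). \tag{2.4}$$

Let $N'$ be an independent copy of either $N_i$ or $X^0$. Uniformly over $\|Y\|_2=1$, the variable $\langle Y,N'\rangle$ tends to zero in $L^2$ and is bounded in every $L^r$. By interpolation it tends to zero in every $L^r$. Hence the seminorm $\phi(Y)=\|\langle Y,N'\rangle\|_{L^r}$ has Lipschitz constant $o(1)$.

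Because $\|N'\|_2\le\sqrt d$, Lemma 2.3(i) shows that $\langle X^0,N'\rangle$ has bounded moments of every order. By (2.4), so does $\langle N_i,N'\rangle$.

For a fixed Lipschitz function $h:\mathbb R\to\mathbb R$, the function $Y\mapsto\mathbb Eh(\langle Y,N'\rangle)$ also has Lipschitz constant $o(1)$. Apply (2.4) to it, with $h$ a truncation of $u\mapsto u^r$. The moment bounds allow us to remove the truncation, so

$$\mathbb E\langle N_i,N'\rangle^r-\mathbb E\langle X^0,N'\rangle^r\to0.$$

For independent random matrices, $\mathbb E\langle U,U'\rangle^r=\langle\mathbb EU^{\otimes r},\mathbb EU'^{\otimes r}\rangle$. Subtracting the last display for the two choices of $N'$ proves the second part of (2.3). The first part is the moment bound for two copies of $X^0$.

*Step 2: expansion.* Consider a full contraction of tensors in which every index joins two different tensors. Its absolute value is at most the product of their Hilbert–Schmidt norms. Indeed, merging two tensors along all their common indices preserves this form, and the Cauchy–Schwarz inequality bounds the norm of the merged tensor by the product of the two norms.

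Substitute $X_i=\Delta_i+N_i$ in $\langle a,X_{\mathbf i}b\rangle$ or $\operatorname{tr}X_{\mathbf i}$, and expand. By independence, the first and second moments of each term are contractions of the following tensors:

- one tensor $\mathbb EN_i^{\otimes r_i}$ for each agent whose $N_i$ occurs;
- one tensor for each occurrence of $\Delta_i$, $a$ or $b$.

Neighbouring letters differ, so no index joins a tensor to itself. By (2.3), these moments are bounded. They change by $o(1)$ when every $\mathbb EN_i^{\otimes r_i}$ is replaced by $\mathbb E(X^0)^{\otimes r_i}$.

The tensor $U=\mathbb E(X^0)^{\otimes r}$ is invariant under the orthogonal group. Contracting one of its indices with a vector $a$ therefore gives norm $\|U\|_2\|a\|/\sqrt d$, as one sees by summing over an orthonormal basis. The same holds, column by column, for contraction with one index of a matrix.

Now contract two indices of $U$ with a traceless symmetric matrix $\Delta$. The squared norm of the result is an invariant quadratic form on an irreducible representation of dimension $d(d+1)/2-1\ge d$. It is thus a multiple of $\|\Delta\|_2^2$, and summing over an orthonormal basis bounds the multiple by $\|U\|_2^2/d$.

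Consequently, every term in which some $N_i$ is adjacent to $a$, $b$ or some $\Delta_j$ tends to zero in $L^2$. This proves (i). In (ii), only $\operatorname{tr}\Delta_{\mathbf i}+\operatorname{tr}N_{\mathbf i}$ remains. The first two moments of $\operatorname{tr}N_{\mathbf i}$ are bounded and agree up to $o(1)$ with the unconditional moments of $f$. This proves (ii). □

Apply part (i) to the whole space, where $\Delta_i=0$ and $V_i=O(1/d)$. It gives $\langle b,X_{\mathbf i}b\rangle\to0$ in probability for each reduced word, a form of asymptotic freeness [19]. Induction with (2.2) then gives

$$\langle X_{\mathbf i}b,X_{\mathbf j}b\rangle-\delta_{\mathbf i\mathbf j}\,(\alpha(1-\alpha))^{|\mathbf i|}\to0$$

in probability. Hence the vectors

$$v_0=b,\qquad v_l=\frac{(-1)^l}{\sigma_l}\sum_{|\mathbf i|=l}X_{\mathbf i}b,\qquad\sigma_l^2=n(n-1)^{l-1}(\alpha(1-\alpha))^l, \tag{2.5}$$

satisfy $\langle v_l,v_{l'}\rangle\to\delta_{ll'}$ in probability. The limit of $(n-1)\alpha(1-\alpha)$ is at least $3/16$, so $\sigma_l\ge3^{-l}$ for large $d$.

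The next lemma produces the dependence on the number of agents. It uses a non-backtracking block operator of the kind studied in [20].

**Lemma 2.6** *Let $b$ be a unit vector in a Hilbert space, let $\alpha>0$, and let $\Delta_1,\dots,\Delta_n\succeq-\alpha I$ be self-adjoint Hilbert–Schmidt operators with $\sum_i\mathcal E(\Delta_i)\le E$. Suppose that*

(a) *$\langle b,\Delta_{\mathbf i}b\rangle=0$ for every reduced word;*

(b) *$\operatorname{tr}\Delta_{\mathbf i}=0$ for every cyclically reduced word of length at least $3$.*

*Then, for every $l\ge1$,*
$$\Bigl\|\sum_{|\mathbf i|=l}\Delta_{\mathbf i}b\Bigr\|\le\sqrt e\,\Bigl(\frac{2e\alpha E}l\Bigr)^{l/2}.$$

*Proof* Let $F_0$ be the span of $b$. For $i\ge1$, let $F_i$ be the closed span of the vectors $\Delta_{\mathbf i}b$ with $\mathbf i$ reduced and $i_1=i$. By (a), these subspaces are mutually orthogonal.

Let $J_i$ be the projection onto $\bigoplus_{j\ne i}F_j$, where $j$ ranges over $0,\dots,n$. The range of $\Delta_iJ_i$ lies in $F_i$, so $J_i\Delta_iJ_i=0$. Therefore

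$$\|\Delta_iJ_i\|_2^2\le\|\Delta_i(\Delta_i+2\alpha I)^{-1/2}\|_2^2\;\|J_i(\Delta_i+2\alpha I)J_i\|\le2\alpha\,\mathcal E(\Delta_i).$$

Put $K=\sum_{i=1}^n\Delta_iJ_i$. The summands have orthogonal ranges, so $\|K\|_2^2\le2\alpha E$. Induction gives $K^lb=\sum_{|\mathbf i|=l}\Delta_{\mathbf i}b$.

We show that the complexification of $K$ has no nonzero eigenvalue. If $Ku=\lambda u$ with $\lambda\ne0$ and $u\ne0$, then $u=\sum_{i=1}^nu_i$ with $u_i$ in the complexification of $F_i$, and

$$\lambda u_i=\Delta_i\sum_{j\ne i}u_j.$$

So $\lambda$ is an eigenvalue of the Hilbert–Schmidt block operator $\mathcal B=(\mathbf 1_{i\ne j}\Delta_i)_{i,j=1}^n$. The trace of $\mathcal B^l$ is the sum of $\operatorname{tr}\Delta_{\mathbf i}$ over the cyclically reduced words of length $l$, which is zero for $l\ge3$.

Let $\lambda_j$ be the nonzero eigenvalues of $\mathcal B$. By Lemma 2.3(iii), the meromorphic function $\sum_j\lambda_j^3/(1-\lambda_jz)$ vanishes near zero. It would also have a pole at $1/\lambda$, which is impossible.

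Carleman's inequality and Cauchy's estimate on the circle $|z|^2=l/\|K\|_2^2$ now give $\|K^l\|\le\sqrt e\,(e\|K\|_2^2/l)^{l/2}$. The case $K=0$ is trivial. □

We close this section with the algorithm. Vectors are transmitted by random rounding, as in [21]. Fix $\zeta>0$. For $v\in\mathbb R^m$, put $\varsigma=\zeta(\lfloor\|v\|/\zeta\rfloor+1)$. Round each coordinate without bias to a neighbouring multiple of $\varsigma/(2\sqrt m)$. The result $[v]$ satisfies

$$\mathbb E[v]=v,\qquad\mathbb E\|[v]\|^2\le\frac98\|v\|^2+\frac{\zeta^2}8,\qquad\|[v]-v\|\le\frac{\|v\|+\zeta}2. \tag{2.6}$$

The integer coefficients have absolute sum at most $3m$. A unary code therefore describes $[v]$ with $5m+O(\ln(2+\|v\|/\zeta))$ bits.

**Algorithm 2.7** Suppose that $n$ agents hold closed convex sets $D_1,\dots,D_n\subseteq\mathbb R^m$, and let $0<\delta\le1$. Put

$$\tau=7/\delta,\qquad N=\lceil10^7\tau^2n^4\rceil,\qquad\eta=\tau/N,\qquad\zeta^2=(10\tau n^{3/2})^{-1}.$$

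Start with $w=u_i=h_i=0$ and $j_i=0$, and always write $\omega_i=2^{j_i}/\sqrt n$. The variables $w,h_i,j_i$ are public, and $u_i$ is private. Repeat the following step $N$ times.

1. Agent $i$ computes
$$z_i=P_{D_i}(w+u_i/\omega_i),\qquad r_i=w-z_i,\qquad f_i=u_i+\omega_ir_i.$$
2. Independently, with probability $5\eta\omega_i$, it writes $g_i=[f_i-h_i]$. Otherwise $g_i=0$.
3. Update
$$w\leftarrow w-\sum_i\Bigl(\eta h_i+\frac{g_i}{5\omega_i}\Bigr),\qquad h_i\leftarrow h_i+\frac{g_i}5,\qquad u_i\leftarrow u_i+\eta\omega_i^2r_i.$$
4. If $\|u_i\|>2^{-j_i/2}\omega_i^2$, agent $i$ increases $j_i$ by one.
5. Abort if $\|w\|>4$ or $\sum_i\omega_i>12\sqrt n$.

Each agent announces its two decisions with two bits per step. The output is the average $\bar w$ of the $N$ points used in item 1.

The local step is an augmented Lagrangian step, and the use of compressed differences $f_i-h_i$ comes from [22]. Item 4 doubles the frequency of an agent whose accumulated residual is large. It is similar in spirit to width reduction [23].

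## 3 Main results

Write $\Psi_t(T)=T\min\{T,\sqrt t\}$.

**Theorem 3.1** *For each $\theta\ge1$ there are constants $c_\theta,C_\theta>0$ with the following property. Let $t\ge2$, $\kappa\ge250$ and $0<\varepsilon\le10^{-4}$, and put*

$$k^*=\begin{cases}\Psi_t(\kappa^\theta\varepsilon^{1-\theta}),&\theta>1,\\ \Psi_t(\kappa)\ln(1/\varepsilon),&\theta=1.\end{cases}$$

*Then there is $d_0=d_0(t,\kappa,\theta,\varepsilon)$ such that*

$$c_\theta\,k^*d\le\operatorname{CC}(t,d,\kappa,\theta,\varepsilon)\le C_\theta\,k^*d\qquad\text{for all }d\ge d_0.$$

*Moreover, the best worst-case success probability of protocols with at most $c_\theta k^*d$ bits tends to zero as $d\to\infty$.*

The proof uses compactness and gives no explicit $d_0$. The theorem concerns the joint error bound (2.1). Our hard instances have $q=1$ in the notation of [4], and we do not claim sharpness for each pair $(p,q)$ separately.

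We first analyse the algorithm.

**Proposition 3.2** *Suppose that closed convex sets $D_1,\dots,D_n\subseteq\mathbb R^m$ have a common point $z$ with $\|z\|\le1$, and let $0<\delta\le1$. There is a protocol that almost surely returns $\bar w$ with $\|\bar w\|\le4$ and $\max_id_{D_i}(\bar w)\le\delta$. Its expected length is $O(m\Psi_n(1/\delta))$ plus a polynomial in $n/\delta$ that is independent of $m$.*

*Proof* We give two procedures. Each aborts with probability at most $2/9$ and is repeated until it does not abort.

*Case 1: $1/\delta\le\sqrt n$.* Start at $w=0$. While some agent has $d_{D_i}(w)>\delta$, the first such agent writes $[g]$, with $\zeta=1$ and

$$g=\frac{w-P_{D_i}w}{\|w-P_{D_i}w\|}.$$

Set $w^+=w-\delta[g]/2$, and abort if $\|w^+\|>4$. Since $\langle g,w-z\rangle\ge\delta$, (2.6) gives

$$\mathbb E\|w^+-z\|^2\le\|w-z\|^2-\delta^2/2.$$

The expected number of steps is thus at most $2/\delta^2$, and the probability of aborting is at most $1/9$.

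*Case 2: $1/\delta>\sqrt n$.* Use Algorithm 2.7. We claim that, at the start of each executed step,

$$\|u_i\|\le2^{-j_i/2}\omega_i^2. \tag{3.1}$$

Assume this for the current step. We have $\|w\|\le4$, $\omega_i\le12\sqrt n$ and $2^{j_i}\le12n$. Nonexpansiveness of $P_{D_i}$ gives

$$\|r_i\|\le2\|w-z\|+\|u_i\|/\omega_i\le22\sqrt n,\qquad\|f_i\|\le408n.$$

The choice of $\eta$ ensures that $5\eta\omega_i\le1$ and $\eta\|r_i\|\le2^{-j_i/2}$. After item 3 we therefore have $\|u_i\|/\omega_i^2\le2\cdot2^{-j_i/2}$, and one doubling of $\omega_i$ restores (3.1) if needed. This proves the claim.

By (2.6), a transmission replaces $\|h_i\|$ by at most $0.9\|h_i\|+0.3\|f_i\|+0.1\zeta$. Hence $\|h_i\|=O(n)$, and each message takes $5m+O(\ln(2n/\delta))$ bits. The expected number of messages is at most $60\tau\sqrt n$. This gives the stated length.

Next we bound the distances. Item 3 adds $\eta r_i$ to $u_i/\omega_i^2$. A doubling at level $j$ removes three quarters of this vector, whose norm is then at most $2\cdot2^{-j/2}$. In a run that does not abort,

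$$\Bigl\|\eta\sum_{\text{steps}}r_i\Bigr\|\le1+\frac32\sum_{j\ge0}2^{-j/2}<7.$$

The average of the points $z_i$ lies in $D_i$, so $d_{D_i}(\bar w)\le7/\tau=\delta$. Also $\|\bar w\|\le4$.

It remains to bound the probability of aborting. Put $e_i=u_i-h_i$ and

$$\Phi=\|w-z\|^2+\sum_i\frac{\|u_i\|^2+\|e_i\|^2}{\omega_i^2}+\frac3{4\sqrt n}\sum_i\omega_i.$$

Given the past, the vectors $\xi_i=g_i/5-\eta\omega_i(f_i-h_i)$ are independent and centred. Since $f_i-h_i=e_i+\omega_ir_i$, (2.6) gives

$$\mathbb E\|\xi_i\|^2\le\frac{\eta\omega_i}2\bigl(\|e_i\|^2+\omega_i^2\|r_i\|^2+\zeta^2\bigr).$$

Item 3 can be written as

$$w^+=w-\eta\sum_if_i-\sum_i\frac{\xi_i}{\omega_i},\qquad e_i^+=(1-\eta\omega_i)e_i-\xi_i.$$

The vector $f_i$ is normal to $D_i$ at $z_i$, so

$$\langle f_i,w-z\rangle\ge\langle f_i,r_i\rangle=\langle u_i,r_i\rangle+\omega_i\|r_i\|^2.$$

On expanding the squares, the terms $\langle u_i,r_i\rangle$ cancel. The conditional expected change of $\Phi$ in item 3 is at most

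$$\eta^2\Bigl\|\sum_if_i\Bigr\|^2+\sum_i\Bigl(-\eta\omega_i\|r_i\|^2-\frac{\eta\|e_i\|^2}{\omega_i}+\frac{2\mathbb E\|\xi_i\|^2}{\omega_i^2}\Bigr)\le408^2\eta^2n^4+\eta\zeta^2n^{3/2}.$$

Over $N$ steps these bounds add up to less than $1/4$.

A doubling lowers the middle sum of $\Phi$ by at least $\frac342^{-j_i}\omega_i^2=3\omega_i/(4\sqrt n)$. This equals the increase of the last sum, so item 4 does not increase $\Phi$.

Initially $\Phi\le7/4$, so its expectation at termination is at most $2$. Aborting forces $\Phi>9$, and therefore has probability at most $2/9$. □

We now return to the random projections and the vectors (2.5).

**Proposition 3.3** *Fix $k>0$. For each $d$, partition the inputs $(\Pi_1,\dots,\Pi_n)$ into at most $2^{kd}$ rectangles. Let $\hat x$ be constant on each rectangle, with $\|\hat x\|\le1$. Then, for each fixed $l\ge1$, with probability tending to one,*

$$|\langle\hat x,v_l\rangle|\le2\Bigl(\frac{300k}{nl}\Bigr)^{l/2}.$$

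*Proof* *Step 1: refinement.* We reduce the variances $V_i$ by conditioning. This idea is used in correlation rounding [24] and, for protocols, in [25].

In each rectangle and for each $i$, choose a matrix $Y_i$ attaining $V_i$. Split $\mathcal R_i$ according to the value of $\lfloor d\langle Y_i,X_i\rangle\rfloor$, which takes at most $3d^{3/2}$ values. Repeat this operation $\lceil\sqrt d\rceil$ times. All the resulting partitions consist of at most $2^{kd+o(d)}$ rectangles.

The conditional means $\Delta_i$ form a martingale along these partitions. One refinement increases $\mathbb E\|\Delta_i\|_2^2$ by at least $\mathbb EV_i-d^{-2}$, because it leaves $\langle Y_i,X_i\rangle$ with conditional variance at most $d^{-2}$. On the other hand, the expectation of $\ln(1/\mathbb P(\mathcal R))$ is at most the logarithm of the number of rectangles. By Lemma 2.4, $\sum_i\mathbb E\|\Delta_i\|_2^2=O(1)$ throughout.

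Hence one of the partitions satisfies $\sum_i\mathbb EV_i=O(d^{-1/2})$. We use it from now on. Call a rectangle *good* if

$$\max_iV_i\le d^{-1/4}\quad\text{and}\quad\mathbb P(\mathcal R)\ge e^{-3kd/4}.$$

By Markov's inequality and $\ln2<3/4$, the good rectangles have total probability $1-o(1)$. Lemma 2.5 applies to them, and Lemma 2.4 gives $\sum_i\mathcal E(\Delta_i)\le6k$.

*Step 2: vanishing of words.* For a reduced word, $\langle b,X_{\mathbf i}b\rangle\to0$ in probability. Lemma 2.5(i) therefore gives

$$\langle b,\Delta_{\mathbf i}b\rangle\to0\quad\text{in probability}. \tag{3.2}$$

For a cyclically reduced word, average Lemma 2.5(ii) over the good rectangles. They are disjoint, so

$$\operatorname{Var}f\ge(1-o(1))\operatorname{Var}f+\mathbb E\bigl[\mathbf 1_{\rm good}(\operatorname{tr}\Delta_{\mathbf i})^2\bigr]-o(1).$$

As $\operatorname{Var}f$ is bounded, we obtain

$$\operatorname{tr}\Delta_{\mathbf i}\to0\quad\text{in probability}. \tag{3.3}$$

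*Step 3: passage to the limit.* We claim that, with probability tending to one,

$$\Bigl\|\sum_{|\mathbf i|=l}\Delta_{\mathbf i}b\Bigr\|\le1.8\Bigl(\frac{12ek}{nl}\Bigr)^{l/2}. \tag{3.4}$$

Suppose not. A diagonal argument then gives dimensions tending to infinity, and one good rectangle in each, for which (3.4) fails while all the countably many quantities in (3.2) and (3.3) tend to zero.

Choose an orthonormal basis that starts with $b$ and has the following property. For every $j$, the span of its first $1+nj$ vectors contains eigenvectors for the $j$ eigenvalues of largest modulus of each $\Delta_i$. Use this basis to regard the $\Delta_i$ as operators on $\ell^2$, extended by zero. On the orthogonal complement of the first $1+nj$ coordinates, each $\Delta_i$ has norm at most $\sqrt{12k/(j+1)}$. Since they are bounded and self-adjoint, a subsequence converges in operator norm for every $i$.

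By Fatou's lemma, the limits are Hilbert–Schmidt and satisfy $\sum_i\mathcal E(\Delta_i)\le6k$, with the limiting value of $\alpha$. The inequality $\operatorname{tr}|Y|^3\le\|Y\|\,\|Y\|_2^2$ gives convergence in the Schatten $3$-norm. So traces of words of length at least $3$ converge.

The limits thus satisfy Lemma 2.6 with $E=6k$ and $\alpha\le1/n$. Since $\sqrt e<1.8$, this is a contradiction, and (3.4) follows.

Finally, apply Lemma 2.5(i) with $a=\hat x$. The proposition follows from (3.4), $\sigma_l\ge3^{-l}$ and $108e<300$. □

**Lemma 3.4** *Fix $R>0$, $0<\nu\le1/4$ and an integer $L\ge1$. Let $\hat x$ be the output of a deterministic protocol on $(\Pi_1,\dots,\Pi_n)$ with at most $10^{-9}nLd$ bits. With probability tending to one, every $x$ such that*

$$\|x\|\le R,\qquad\langle x,v_l\rangle\ge\tfrac13R\sqrt\nu\,e^{-2\nu l}\quad\text{for }L\le l<L+\lceil1/\nu\rceil \tag{3.5}$$

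*satisfies $\|\hat x-x\|>Re^{-2\nu L}/60$.*

*Proof* Projecting $\hat x$ onto the ball of radius $R$ does not increase $\|\hat x-x\|$, so assume that $\|\hat x\|\le R$. Let $v$ be the sum of the vectors $v_l$ in (3.5), divided by $\lceil1/\nu\rceil^{1/2}$. Then

$$\langle x,v\rangle\ge\frac R{3e^2}e^{-2\nu L}\ge\frac R{23}e^{-2\nu L}.$$

With probability tending to one, $\|v\|\le2$ and, by Proposition 3.3,

$$|\langle\hat x,v\rangle|\le2R\sum_{l\ge L}10^{-3l}\le\frac R{100}e^{-2\nu L}.$$

The claim follows because $\frac12(\frac1{23}-\frac1{100})>\frac1{60}$. □

*Proof of Theorem 3.1* *Upper bound.* We restart the protocol of Proposition 3.2, as is usual under error bounds [26]. Put $w_0=0$, and suppose that $d_\Gamma(w_j)\le2^{-j}$. Apply the proposition to the $t+1$ sets $\ker G,S_1,\dots,S_t$, translated by $-w_j$ and scaled by $2^j$. Choose the accuracy $\delta_j$ by

$$1/\delta_j=2(2\kappa)^\theta2^{j(\theta-1)}.$$

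After undoing the scaling, we get a point $w_{j+1}$ with $\|w_{j+1}-w_j\|\le4\cdot2^{-j}$. Since $\|G\|\le\sqrt2$,

$$\operatorname{res}(w_{j+1})\le2\cdot2^{-j}\delta_j=(2^{-j-1}/\kappa)^\theta.$$

All these points have norm at most $8$, so (2.1) gives $d_\Gamma(w_{j+1})\le2^{-j-1}$.

We run the stages with $2^{-j}>\varepsilon$. For $\theta=1$ they have equal cost bounds. For $\theta>1$ the cost bounds are dominated by a geometric series, because $\Psi_t(\lambda T)\le\lambda\Psi_t(T)$ for $\lambda\le1$. In both cases the expected length is $O_\theta(k^*d)$ plus a term independent of $d$. Stopping at twice this bound gives success probability at least $1/2$.

*Lower bound.* Put $R=1$ if $\theta=1$, and $R=500\varepsilon$ if $\theta>1$. Define

$$\Lambda=\kappa^\theta(6R)^{1-\theta},\qquad n=\min\{t,\lfloor(\Lambda/160)^2\rfloor\},\qquad\nu=40\sqrt n/\Lambda.$$

Then $\Lambda\ge\kappa\ge250$, $n\ge2$ and $\nu\le1/4$. Take random projections of rank $s=\lfloor(1-\nu)d/n\rfloor$, and put $a=R\sqrt\nu/3$. Let $A=B=I$, let every $Q_i$ be $\mathbb R^d$, and let

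$$C_i=\{x:\ \Pi_ix=0,\ \langle b,x\rangle=a,\ \|x\|\le R\}\quad\text{for }i\le n.$$

For $i>n$, put $C_i=\mathbb R^d$. Write $C=\bigcap_iC_i$, so that $\Gamma=\{(x,x):x\in C\}$.

We first show that this problem belongs to $\mathcal M(t,d,\kappa,\theta)$ with probability tending to one. Let

$$\mathcal L=\{x:\ \Pi_1x=\dots=\Pi_nx=0,\ \langle b,x\rangle=a\}.$$

The common kernel of the $\Pi_i$ is a uniformly distributed subspace of dimension $d-ns$. The projection of $b$ onto it has squared norm tending to $\nu$ in probability. So, with probability tending to one, the point $x_0$ of least norm in $\mathcal L$ satisfies $\|x_0\|\le R/2$. In particular, $d_\Gamma(0)\le1$.

Stack the Gaussian matrices $Z_1,\dots,Z_n$ from Lemma 2.4 and the row $\xi b^*$, where $\xi$ is the length of an independent standard Gaussian vector. By rotation invariance, the singular values of this stack have the law of those of an $(ns+1)\times d$ standard Gaussian matrix. By Lemma 2.3(ii), with probability tending to one they are all at least $\nu\sqrt d/3$, while $\xi$ and all $\|Z_i\|$ are at most $2\sqrt d$.

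Let $w=(x,y)$ and $r=\operatorname{res}(w)$. The numbers $\|\Pi_ix\|$, $|\langle b,x\rangle-a|$ and $\|x\|-R$ are at most $r$. Hence

$$d_{\mathcal L}(x)\le6\sqrt{n+1}\,r/\nu\le8\sqrt n\,r/\nu.$$

The set $C$ is the ball in $\mathcal L$ with centre $x_0$ and radius $(R^2-\|x_0\|^2)^{1/2}$. Since $\|x_0\|\le R/2$, every $x'\in\mathcal L$ satisfies $d_C(x')\le2(\|x'\|-R)_+$. Taking $x'=P_{\mathcal L}x$ gives $d_C(x)\le3d_{\mathcal L}(x)+2r$. Also $d_C(x)\le\|x-x_0\|\le r+3R/2$. Thus

$$d_\Gamma(w)\le\sqrt2\,d_C(x)+r\le\min\{\Lambda r,\ 3R+3r\}.$$

If $r\le R$, this gives

$$d_\Gamma(w)\le(6R)^{1-1/\theta}(\Lambda r)^{1/\theta}=\kappa r^{1/\theta}.$$

If $r>R$ and $\|w\|\le8$, then $d_\Gamma(w)\le\min\{6r,9\}\le9r^{1/\theta}$. So (2.1) holds.

Next, every $x\in C$ satisfies $X_ix=-\alpha x$ for all $i\le n$. By (2.5),

$$\langle x,v_l\rangle=\frac{n(n-1)^{l-1}\alpha^l}{\sigma_l}\,a\ge a\Bigl(\frac{(n-1)\alpha}{1-\alpha}\Bigr)^{l/2}.$$

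The last fraction equals $1-(1-n\alpha)/(1-\alpha)$, and its limit is at least $1-2\nu>e^{-4\nu}$. Hence every $x\in C$ satisfies (3.5) for large $d$. Choose

$$L=\lfloor1/\nu\rfloor\quad\text{if }\theta>1,\qquad L=\Bigl\lfloor\frac1{2\nu}\ln\frac1{60\varepsilon}\Bigr\rfloor\quad\text{if }\theta=1.$$

In both cases $Re^{-2\nu L}/60\ge\varepsilon$.

By Lemma 3.4, along any sequence of deterministic protocols with at most $10^{-9}nLd$ bits, the probability of $d_\Gamma(\hat w)\le\varepsilon$ tends to zero. The agents may act arbitrarily on the exceptional inputs for which their sets are empty. For a randomized protocol, fix random bits that do at least as well as the average under our input distribution. Since the problem lies in the class with probability tending to one, the worst-case success probability tends to zero as well.

Finally, $n/\nu=\Lambda\sqrt n/40$ is at least an absolute constant times $\Psi_t(\Lambda)$. For $\theta>1$ we have $\Lambda=3000^{1-\theta}\kappa^\theta\varepsilon^{1-\theta}$ and $L\ge1/(2\nu)$. For $\theta=1$ we have $\Lambda=\kappa$ and $L\ge\ln(1/\varepsilon)/(8\nu)$. Therefore $10^{-9}nL\ge c_\theta k^*$ for a suitable $c_\theta>0$. □

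Expressing the accuracy in terms of the budget gives (1.3).

**Corollary 3.5** *For each $\theta>1$ there are constants $c'_\theta,C'_\theta>0$ with the following property. Let $t\ge2$, $\kappa\ge250$ and $k\ge k_0(\kappa,\theta)$, and put*

$$\varepsilon_k=\Bigl(\frac{\kappa^\theta}{\max\{\sqrt k,\ k/\sqrt t\}}\Bigr)^{\frac1{\theta-1}}.$$

*For all sufficiently large $d$, some protocol with at most $kd$ bits attains accuracy $C'_\theta\varepsilon_k$ on $\mathcal M(t,d,\kappa,\theta)$ with probability at least $1/2$. No such protocol attains accuracy $c'_\theta\varepsilon_k$.*

*Proof* The inverse of $\Psi_t$ is $k\mapsto\max\{\sqrt k,k/\sqrt t\}$, and $\Psi_t(\lambda T)\ge\lambda\Psi_t(T)$ for $\lambda\ge1$. Apply Theorem 3.1, with $k_0$ so large that both accuracies are at most $10^{-4}$. □

## 4 An application to finite sums

The same random subspaces give a bit lower bound for sums of strongly convex functions. It equals $d$ times the order of the oracle lower bound in [5], and it places no restriction on the messages.

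**Theorem 4.1** *Let $t\ge2$, $\chi\ge9t$ and $0<\varepsilon\le10^{-4}$. Consider problems in which agent $i$ knows a quadratic $f_i$ on $\mathbb R^d$ with $I\preceq\nabla^2f_i\preceq\chi I$, and the minimizer $x^*$ of $\sum_{i=1}^tf_i$ has norm at most $1$. For all sufficiently large $d$, every protocol that achieves $\|\hat x-x^*\|\le\varepsilon$ with probability at least $1/2$ on all these problems has length at least*

$$c\,d\sqrt{t\chi}\,\ln(1/\varepsilon),$$

*where $c>0$ is an absolute constant.*

*Proof* Take $n=t$ and $s=\lfloor d/t\rfloor$. Put $W=\sum_i\Pi_i$, $\rho=1-1/t$ and $\lambda=t/(\chi-1)\le1/8$. Define $\nu>0$ and $\beta=e^{-2\nu}$ by

$$\rho(\beta+\beta^{-1}-2)=4\rho\sinh^2\nu=\lambda.$$

Then $\nu\le\sqrt{\lambda/2}\le\min\{1/4,\sqrt{t/\chi}\}$. By (2.2) and (2.5), the following identities hold up to errors that tend to zero in probability:

$$Wv_0=v_0-\sqrt\rho\,v_1,\qquad Wv_1=-\sqrt\rho\,v_0+2\rho v_1-\rho v_2,$$

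$$Wv_l=\rho(2v_l-v_{l-1}-v_{l+1})\quad\text{for }l\ge2.$$

For fixed $J$, the vector $y_J=\sqrt\rho\,v_0+\sum_{l=1}^J\beta^lv_l$ therefore satisfies

$$(W+\lambda I)y_J=\sqrt\rho\,(1+\lambda-\beta)b+\rho\beta^J(\beta v_J-v_{J+1})+o(1).$$

Put $y=\sqrt\rho\,(1+\lambda-\beta)(W+\lambda I)^{-1}b$. Then $\|y-y_J\|\le2\beta^J/\lambda+o(1)$. Letting $d\to\infty$ and then $J\to\infty$ gives, in probability,

$$\langle y,v_l\rangle\to\beta^l\quad(l\ge1),\qquad\|y\|^2\to\rho+\frac{\beta^2}{1-\beta^2}\le\frac1{2\nu}.$$

Now let

$$f_i(x)=\frac{\chi-1}2\|\Pi_ix\|^2+\frac12\|x\|^2-\frac{\sqrt{\nu\rho}\,(1+\lambda-\beta)}\lambda\langle b,x\rangle.$$

The minimizer of the sum is $x^*=\sqrt\nu\,y$. With probability tending to one, it satisfies (3.5) with $R=1$ and $L=\lfloor(2\nu)^{-1}\ln(1/(60\varepsilon))\rfloor$. After fixing the random bits of the protocol, Lemma 3.4 shows that more than $10^{-9}tLd$ bits are needed for large $d$. Since $tL\ge\sqrt{t\chi}\ln(1/\varepsilon)/8$, the theorem follows. □
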